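\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\MI}{\mathbb{I}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Con}{\mathrm{Con}}
\newcommand{\Loc}{\mathrm{Loc}}
\DeclareMathOperator{\poly}{poly}

\title{Reliable Active Classification with Self-Consistent Noisy Oracles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With comparison queries, every class of finite inference dimension can be learned reliably, meaning that with high probability the classifier abstains rarely and never errs. Hopkins, Kane, Lovett, and Mahajan showed that this survives independent errors at any rate below $1/2$. An annotator who errs independently on each pair, however, constantly contradicts itself. We study annotators that never do: they form one noisy impression of each point and answer all queries from these impressions. We show that the critical error rate drops to exactly $1/4$. Below it, every class of inference dimension $k$ is reliably learnable with $2^{\poly(k)}\tilde O(\log(1/\varepsilon))$ queries. Above it, some classes of finite inference dimension cannot be learned with any finite number. The exponential dependence on $k$ is necessary at every positive error rate. If the answers drawn from the impressions need not be transitive, then no positive error rate is safe.
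\end{abstract}

\section{Introduction}

Unlabeled data is cheap and expert attention is not. Active learning tries to exploit this by letting the learner decide what to ask. Label queries alone give no worst-case savings even for half-planes \cite{Das}, but Kane, Lovett, Moran, and Zhang \cite{KLMZ} showed that asking the expert to \emph{compare} two points can save an exponential factor. They identified the parameter that governs this, the inference dimension, and Hopkins, Kane, and Lovett \cite{HKL} extended their method to distributional settings. These learners are also reliable in the sense of Rivest and Sloan \cite{RS}: they may abstain, but every label they give is correct.

Hopkins, Kane, Lovett, and Mahajan \cite{HKLM} brought this guarantee to noisy experts by introducing Almost Reliable and Probably Useful (ARPU) learning. Their main general theorem says that if each answer is wrong with probability at most a constant $\eta<1/2$, then any class of inference dimension $k$ can be ARPU-learned with $\tilde O(k\log(1/\varepsilon))$ queries at constant confidence. Their errors are persistent, so repeating a question does not help. As in the work of Jamieson and Nowak \cite{JN}, this is meant to model a single human.

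The noise condition of \cite{HKLM} bounds each error probability separately. The analysis, which builds on the noisy sorting of Braverman and Mossel \cite{BM}, also uses that errors on different pairs are independent. This describes an unusual human. At a constant error rate, such an expert ranks a constant fraction of all triples cyclically, and takes a fresh look at a photograph whenever it is placed beside a new one. A doctor who overlooks a symptom is more likely to overlook it in every comparison involving that patient. The doctor's answers are then wrong together, and they never conflict. Can one learn reliably from an expert who is noisy, but never contradicts itself?

Earlier work on non-independent errors does not decide this. Xu et al.\ \cite{Xu} allow adversarial comparison errors in PAC learning, at a rate that vanishes with the target error. Ajtai et al.\ \cite{AFHN} allow arbitrary answers on nearly tied pairs, and Sharma \cite{Sharma} on queries of small margin. We want a constant error rate on all queries, for all classes of finite inference dimension. To our knowledge this question has not been considered before.

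We show that the answer is yes for $\eta<1/4$ and no for $\eta>1/4$. Self-consistency is costly even below the threshold, where it raises the dependence on $k$ from nearly linear to exponential. Sections \ref{prelim}, \ref{results}, and \ref{tech} give definitions, results, and an outline of the methods. Section \ref{sec:con} proves the lower and upper bounds for self-consistent oracles, and Section \ref{sec:loc} treats oracles that have fixed impressions but may be intransitive.

\subsection{Preliminaries}\label{prelim}

\subsubsection{Basic Definitions}
A hypothesis class $(X,\Hcal)$ is a family of functions $h\colon X\to\R$. A point $x$ is \emph{positive} for $h$ if $h(x)\ge0$, and \emph{negative} otherwise. As in \cite{KLMZ,HKLM}, a label query asks ``$h(x)\ge0$?'' and a comparison query asks ``$h(x)\ge h(y)$?''. Unlabeled points come from an unknown distribution $D$. We follow \cite{HKLM} in requiring $D$ to be continuous (to have no atoms), since a persistent error on an atom may be impossible to correct. We make the usual measurability assumptions throughout.

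\subsubsection{Inference Dimension}
A set $S$ \emph{infers} $x$ under $h$ if every hypothesis that agrees with $h$ on all label and comparison queries within $S$ also agrees with $h$ on the label of $x$.

\begin{definition}[Inference dimension \cite{KLMZ}]
The class $(X,\Hcal)$ has inference dimension at most $k$ if, for every $h\in\Hcal$ and every set $S$ of $k$ points, there is some $x\in S$ such that $S\setminus\{x\}$ infers $x$ under $h$.
\end{definition}

We take $k\ge2$. Given exact answers, the labels of any $s$ points can be found with $O(k\log k\log s)$ queries in expectation \cite{KLMZ}. A shattered set of size $s$ requires $s$ queries, so the labels of such a class have VC dimension $O(k\log^2k)$.

\subsubsection{Noisy Learning}
\begin{definition}[Local and self-consistent oracles]
A \emph{local} oracle draws an \emph{impression} $\xi_x$ of each point $x$, once and independently across points. Its answer to a query is a fixed function of the impressions of the points involved. It is \emph{self-consistent} if the impressions are real numbers and it answers according to whether $\xi_x\ge0$ and whether $\xi_x\ge\xi_y$.
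\end{definition}

The law of $\xi_x$ is unknown, and may depend arbitrarily on $x$ and on the target $h$. A self-consistent oracle is thus a judge in the style of Thurstone \cite{Thu} whose perceptions are never redrawn. We write $\Loc(\eta)$ and $\Con(\eta)$ for the local and the self-consistent oracles that answer each individual query wrongly with probability at most $\eta$. This is exactly the Massart condition of \cite{HKLM}, with $\lambda=1/2-\eta$.

\subsubsection{ARPU-Learning}
A learner outputs a classifier that may abstain.

\begin{definition}[ARPU-learning \cite{HKLM}]
A learner ARPU-learns $(X,\Hcal)$ under a family of oracles, with parameters $(\varepsilon,\delta_r,\delta_u)$, if for every target, every continuous $D$, and every oracle in the family, its output is
\begin{enumerate}
\item reliable: with probability at least $1-\delta_r$, it mislabels no point of $X$; and
\item useful: with probability at least $1-\delta_u$, it abstains on a set of $D$-measure less than $\varepsilon$.
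\end{enumerate}
\end{definition}

The query complexity $q(\varepsilon,\delta_r,\delta_u)$ is the least number of queries that suffices. The class is ARPU-learnable if all parameters can be achieved with $\poly(1/\varepsilon,1/\delta_r,1/\delta_u)$ samples.

\subsection{Our Results}\label{results}

\subsubsection{Self-Consistent Noise}
Our main result is that finite inference dimension suffices up to an error rate that does not depend on the class.

\begin{theorem}[Finite Inference Dimension $\implies$ ARPU-Learning below $1/4$]\label{main}
Let $\eta<1/4$, and let $(X,\Hcal)$ have inference dimension at most $k$. Then $(X,\Hcal)$ is ARPU-learnable under $\Con(\eta)$. For $\varepsilon,\delta\le1/4$,
\[
q(\varepsilon,\delta,\delta)\le 2^{O(k^{11}/(1-4\eta)^3)}\,\log\frac1\varepsilon\,\log\frac{\log(1/\varepsilon)}{\delta}.
\]
\end{theorem}

The constant $1/4$ is optimal. In all of our lower bounds, the labels are noiseless and the learner may query any points it likes.

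\begin{theorem}[No ARPU-Learning above $1/4$]\label{lb:quarter}
For every $1/4<\eta<1/2$ there is a class on $[0,1)$ of inference dimension $O(1/(\eta-1/4))$ with $q(1/4,1/8,1/8)=\infty$ under $\Con(\eta)$.
\end{theorem}

The hypotheses in Theorem \ref{lb:quarter} are integer valued, so they have ties. At a slightly higher error rate ties are not needed.

\begin{lemma}\label{lb:third}
There is a class of injective functions on $[0,1)$, of inference dimension at most $14$, with $q(1/4,1/8,1/8)=\infty$ under $\Con(1/3)$.
\end{lemma}

With independent errors at the same rate, \cite{HKLM} learns this class in $\tilde O(\log(1/\varepsilon))$ queries. Independence is therefore an essential hypothesis of their theorem. It also accounts for their mild dependence on $k$.

\begin{theorem}[Exponential Cost at Every Error Rate]\label{lb:exp}
There is a constant $C$ such that, for $0<\eta<1/4$ and $k\ge C\eta^{-2}\log(1/\eta)$, some class on $[0,1)$ of inference dimension at most $k$ has $q(1/4,1/8,1/8)\ge2^{\Omega(\eta^2k)}$ under $\Con(\eta)$.
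\end{theorem}

So for every fixed $0<\eta<1/4$, the worst-case dependence on the inference dimension is $2^{k^{\Theta(1)}}$.

\subsubsection{Local Noise}
Theorem \ref{main} uses transitivity as well as the independence of the impressions. Without transitivity, the tolerable error rate is $O(1/\log k)$.

\begin{theorem}[No Threshold for Local Oracles]\label{lb:local}
For every $0<\eta<1/2$ there is a class on $[0,1)$ of inference dimension $2^{O(1/\eta)}$ with $q(1/4,1/8,1/8)=\infty$ under $\Loc(\eta)$.
\end{theorem}

These phenomena concern classes whose orderings are too rich to be learned by uniform convergence. When the comparisons have finite VC dimension, as for linear separators, finite inference dimension suffices at every $\eta<1/2$ (Observation \ref{obs:vc}).

Our learner is not computationally efficient. We do not settle the case $\eta=1/4$, and for injective hypotheses we only place the threshold in $[1/4,1/3]$.

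\subsection{Techniques}\label{tech}

\subsubsection{Hiding a Negative Point}
The label-only lower bound of \cite{HKLM} hides one negative point on a circle. We also hide a negative point, but in a class where exact comparisons would locate it: the points on its left and on its right follow different patterns. The noise is chosen so that both patterns give the same distribution of impressions. The calculation that produces $1/4$ is the one behind the limit $3/4$ for cycles of intransitive dice \cite{Usi}.

\subsubsection{Objections and Tests}
Sorting cannot repair self-consistent answers, since they are already sorted. Instead we show that when $\eta<1/4$, almost every point has one impression that occurs with probability above $1/2$. The points receiving that impression form a hidden \emph{clean set}, on which all answers are correct.

A hypothesis that would give $x$ the opposite label must name a candidate clean set on which it agrees with the oracle. We call this an objection to $x$, and we label $x$ when none of its objections looks like a random set of density above $1/2$. The difficulty is that reliability covers all of $X$ at once. If each $x$ had its own test, the true clean set could fail some of them. We need a single test that dismisses every objection to many points, whatever the oracle says.

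\subsubsection{Pinning and Ramsey Theory}
By the minimax theorem, it is enough to find a test against a known random source of answers and objections. Conditioning on a few sample points makes this source nearly independent across points. This is the pinning, or correlation rounding, method \cite{Mon,RT}, in a form close to that of Brand\~ao and Harrow \cite{BH}. We then prove a Ramsey-type lemma, which starts from the classical proof that locally dense graphs contain cliques (see \cite{Rod}). It shows that if the objections were dense on every large set, they could be assembled into $k$ points of which none is inferred from the rest. Hence they are sparse on some large set, and counting on that set is our test.

\section{Self-Consistent Noise}\label{sec:con}

\subsection{Lower Bounds}
Let $D$ be uniform on $X=[0,1)$. Partition $X$ into \emph{blocks}, which are intervals of length $\pi\le1/4$, or single points if $\pi=0$. Let $B_\theta$ be the block containing $\theta$. Fix a rule for turning impressions into answers.

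A \emph{hiding scheme of width $\pi$} specifies, for each $\theta\in X$ and for arbitrarily large integers $K$, a random target and oracle of the following form. The target equals $-1$ on $B_\theta$. The rest of $X$ is cut into cells by $B_\theta$ and the multiples of $1/K$. Each cell independently receives a random \emph{state}, which determines the nonnegative values of the target and the laws of the impressions on that cell. We require that for $y\notin B_\theta$, the law of $\xi_y$ averaged over the state is a law $P_y$ that depends on neither $\theta$ nor $K$.

\begin{lemma}\label{hide}
If every instance produced by a hiding scheme of width $\pi$ is allowed by the class and the noise model, then $q(1/4,1/8,1/8)\ge1/(8\pi)$. In particular, it is infinite if $\pi=0$.
\end{lemma}
\begin{proof}
Take a learner making at most $q$ queries, and choose $\theta$ uniformly. Let $E$ be the event that the output labels a set of measure at least $1/2$ positive, but does not label $\theta$ positive. A reliable and useful output satisfies $E$, so $\Pr[E]\ge3/4$.

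Now run the learner on independent impressions with laws $P_y$, allowing it $q$ queries. This ideal run is independent of $\theta$, so in it $\Pr[E]\le1/2$. The real and ideal runs can be coupled to coincide unless the ideal run touches $B_\theta$, or touches two distinct points within distance $1/K$. It touches at most $2q$ points, so the first event has probability at most $2q\pi$. The probability of the second tends to $0$ as $K\to\infty$. Hence $2q\pi\ge1/4$.
\end{proof}

In this subsection the impression of a negative point is always $-1$. Our first oracle counts $m$ symptoms and overlooks one of them.

\begin{proof}[Proof of Theorem \ref{lb:quarter}]
Let $\Hcal_m$ consist of the step functions $h$ for which there is a point $\theta$ with $h(\theta)=-1$, such that $h$ takes even values in $\{0,\dots,m\}$ to the left of $\theta$ and odd values in $\{0,\dots,m\}$ to the right.

Among any $2m+4$ points there are three positive points $y<x<z$ of equal value. A hypothesis that is negative at $x$ gives $y$ and $z$ different parities, so $\{y,z\}$ infers $x$. Thus the inference dimension is at most $2m+4$.

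The state of a cell is a uniformly random string in $\{0,1\}^m$, of even weight to the left of $\theta$ and of odd weight to the right. The value $h(y)$ is the weight of the string. The impression $\xi_y$ is its weight after a uniformly random coordinate, chosen independently for each $y$, is deleted. On either side of $\theta$ the averaged law of $\xi_y$ is $\mathrm{Bin}(m-1,1/2)$, so this is a hiding scheme of width $0$.

If $h(y)=v$, then $\xi_y=v-1$ with probability $v/m$, and otherwise $\xi_y=v$. The query ``$h(y)\ge h(z)$?'' can therefore be answered wrongly only if $h(z)=v$ or $h(z)=v+1$. The error probabilities in these cases are
\[
\frac vm\Big(1-\frac vm\Big)\le\frac14
\qquad\text{and}\qquad
\Big(1-\frac vm\Big)\frac{v+1}m\le\frac14\Big(1+\frac1m\Big)^2 .
\]
Take $m=\lceil1/(\eta-1/4)\rceil$ and apply Lemma \ref{hide}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lb:third}]
A hypothesis has $h(\theta)=-1$ at one point, and elsewhere $h(y)=3\ell(y)+(-1)^{\ell(y)}y$. Here the \emph{level} $\ell$ is any step function with values in $\{1,4\}$ to the left of $\theta$ and in $\{2,3\}$ to the right. Thus $h$ is injective, increasing on even levels, and decreasing on odd levels.

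Among $14$ points there are four positive points $y_1<y_2<x<z$ on one level, so $h$ is monotone on $y_1,y_2,z$. Suppose $h'$ is negative at $x$. If $h'$ were increasing on $y_1,y_2,z$, then $y_1$ and $y_2$ would lie below $z$ and hence on level $1$, where $h'$ decreases. If it were decreasing, they would lie on level $4$, where $h'$ increases. So $x$ is inferred.

The state of a cell is a uniform choice between its two permitted levels. With probability $p=1/\sqrt3$ a point is \emph{noticed}, and its impression is $4+y$ on even levels and $3-y$ on odd levels. Otherwise its impression is uniform in $[0,1]$ on levels $1,2$, and uniform in $[6,7]$ on levels $3,4$. The averaged law is the same on both sides of $\theta$, so this is a hiding scheme of width $0$.

Consider two positive points whose levels are both in $\{1,2\}$ or both in $\{3,4\}$. If both are noticed, they are ordered correctly. Otherwise their order is a fair coin, by symmetry. The error probability is $(1-p^2)/2=1/3$. Any other pair is ordered correctly unless both points are noticed, which has probability $1/3$. Lemma \ref{hide} applies.
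\end{proof}

\begin{proof}[Proof of Theorem \ref{lb:exp}]
Put $m=\lceil2/\eta\rceil$, $s=\lfloor(k-1)/m\rfloor$, and $N=\lfloor e^{(s-1)/m}/m\rfloor$. For $C$ large, $N\ge4$ and $N/8\ge2^{\Omega(\eta^2k)}$. Use $N$ blocks, and give each ordered pair of distinct blocks an independent uniform color $\chi(i,j)\in[m]$.

Fix a set of $s$ blocks. For $i$ in this set, the colors $\chi(i,j)$ to the other members miss an element of $[m]$ with probability at most $m(1-1/m)^{s-1}<1/N$, independently over $i$. There are at most $N^s$ such sets. So we may fix $\chi$ such that every set of $s$ blocks has a member that sees all $m$ colors within the set.

A hypothesis is a step function that equals $-1$ on some block $i$ and takes values in $[m]\setminus\{\chi(i,j)\}$ on each other block $j$. Consider $ms+1\le k$ points. If two share a block, then each infers the other. Otherwise $s$ positive points have the same value, and one of them, $x$, lies in a block that sees all colors among the blocks of the others. No hypothesis that is negative at $x$ is constant on those other points, so $x$ is inferred.

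When $\theta$ lies in block $i$, the state of a cell in block $j$ is a uniform permitted value. The impression equals this value with probability $1-1/m$, and equals $\chi(i,j)$ otherwise. The averaged law is uniform on $[m]$, and each query errs with probability at most $2/m\le\eta$. Lemma \ref{hide} gives $q\ge N/8$.
\end{proof}

\subsection{Finite Inference Dimension}
We turn to the upper bound.

\begin{theorem}[Restatement of Theorem \ref{main}]
Let $\eta<1/4$. Every class of inference dimension at most $k$ is ARPU-learnable under $\Con(\eta)$, and for $\varepsilon,\delta\le1/4$,
\[
q(\varepsilon,\delta,\delta)\le 2^{O(k^{11}/(1-4\eta)^3)}\,\log\frac1\varepsilon\,\log\frac{\log(1/\varepsilon)}{\delta}.
\]
\end{theorem}

The learner has three steps.

\paragraph{Step 1:} Use label queries to find a pool $W$ of $N$ fresh points, almost all with the same label.
\paragraph{Step 2:} Ask all comparisons among $n$ random points of $W$. Give the pool's label to every $x\in X$ that has no credible objection, in the sense of Lemma \ref{test} below.
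\paragraph{Step 3:} Repeat Steps 1 and 2 and take a vote. Then restrict to the points that are still unlabeled and start again.

\medskip
We fix the following parameters, which depend only on $k$ and $\eta$:
\begin{gather*}
\alpha=\frac{1-4\eta}{10},\qquad w=k^2+1,\qquad r=\Big\lceil\frac{6wk}\alpha\Big\rceil,\qquad T=3kr+w,\qquad \rho=\frac{\alpha}{2\cdot5^r},\qquad\beta=\rho^T,\\
M=\Big\lceil\frac{2r}\beta\Big\rceil,\qquad c=\frac{\alpha\beta}2,\qquad\zeta=\frac{\alpha\beta}{4M},\qquad\sigma=\frac{\beta^T\zeta^k}{8T^{k+1}},\\
\Lambda=\ln(4M),\qquad s=k\lceil2k\Lambda/\sigma^2\rceil,\qquad t=\lceil s\Lambda/\sigma^2\rceil .
\end{gather*}
Informally, $\beta$ is the measure of the smallest set on which we count, $2M$ is the number of bins into which the analysis rounds impressions, and $\sigma$ is the accuracy of pinning. Let $n$ be the least even integer with
\begin{equation}\label{eq:n}
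n\ge2(s+t+k)\qquad\text{and}\qquad(2M)^te^{-n\alpha^2\beta^2}\le c^2/512 .
\end{equation}
Since $\ln(1/\sigma)=O(rT^2)$, both $n$ and $1/c$ are $2^{O(k^{11}/\alpha^3)}$.

We begin by finding the clean set. Note that $1-2\eta=1/2+5\alpha$.

\begin{lemma}[Clean Points]\label{clean}
Fix a target $h$ and an oracle in $\Con(\eta)$. For all but countably many $x$, there is a number $m_x$ with $\Pr[\xi_x=m_x]\ge1-2\eta$. Call such a point \emph{clean} if $\xi_x=m_x$. Every query involving only clean points is answered correctly.
\end{lemma}
\begin{proof}
Suppose that $x$ has no such number. Then there are a rational $\epsilon>0$ and a partition of $\R$ into finitely many intervals with rational endpoints, such that $\xi_x$ lands in the $i$th interval with probability $p_i\le1-2\eta-\epsilon$. Assign to $x$ a signature consisting of $\epsilon$, the partition, and a rational vector at $\ell_1$ distance less than $\epsilon/4$ from $p$. There are countably many signatures.

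If another point $y$, with probabilities $p'$, had the same signature, then
\[
\Pr[\xi_x<\xi_y]\ge\sum_{i<j}p_ip'_j>\frac{1-\sum_ip_i^2}{2}-\frac\epsilon2\ge\eta .
\]
Symmetrically, $\Pr[\xi_y<\xi_x]>\eta$. But one of ``$h(x)\ge h(y)$?'' and ``$h(y)\ge h(x)$?'' has true answer yes, and it would be answered wrongly with probability above $\eta$. So each signature is used at most once.

Two given non-exceptional points are both clean with probability at least $(1-2\eta)^2>1/4>\eta$. On this event the answer to any query about them is fixed, so it must be the correct one.
\end{proof}

For Step 2, fix a finite pool $W\subseteq X$ with uniform distribution $\mu$. We describe the case in which the pool is mostly positive. The other case is identical with the two labels exchanged. A \emph{table} is a function $a\colon W\to\R$, which we think of as the list of impressions.

\begin{definition}[Objection]
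Given a table $a$ and a sample $V=(y_1,\dots,y_n)\in W^n$, a vector $g\in\{0,1\}^n$ is an \emph{objection} to $x\in X$ if some $h'\in\Hcal$ is negative at $x$, is positive on $\{y_j:g_j=1\}$, and agrees with $a$ on all comparisons within $\{y_j:g_j=1\}$.
\end{definition}

\begin{definition}[Safe Test]
A \emph{test} is a set $R\subseteq W^n\times\{0,1\}^n$, whose elements it is said to reject. It is \emph{safe} if $\Pr[(V,g)\in R]\le c^2/512$ whenever the pairs $(y_j,g_j)$ are i.i.d., $y_j\sim\mu$, and $\Pr[g_j=1\mid y_j=y]\ge1/2+5\alpha$ for all $y$ outside a set of $\mu$-measure at most $\alpha\beta$.
\end{definition}

The heart of the proof is the following statement.

\begin{lemma}[Universal Test]\label{test}
There is a distribution $\nu$ on safe tests, depending on $W$ and the class but not on the table, with the following property. Call $g$ \emph{credible} for $V$ if $\Pr_{R\sim\nu}[(V,g)\in R]<c/2$. Then for every table,
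\[
\Pr_{x\sim\mu,\;V\sim\mu^n}[x\text{ has no credible objection}]\ge c/2 .
\]
\end{lemma}

Its proof needs two lemmas. The first is combinatorial. Let $\Omega$ be a finite probability space. Suppose that each $v\in\Omega$ carries a distribution $P_v$ on the set of \emph{bins} $[2M]$, and each ordered pair $(u,v)$ carries a set $C(u,v)\subseteq[2M]$. Call $(u_0,\dots,u_k)$ a \emph{star} if we can choose $b_{ij}\in C(u_i,u_j)$ for all $i\ne j$ so that either every row $(b_{ij})_{j\ne i}$ is strictly increasing, or every row is constant and even.

\begin{lemma}[Finding a Star]\label{star}
Suppose that $\E_vP_v(b)\le1/M$ for every odd $b$, and that every $U\subseteq\Omega$ of probability at least $\beta$ satisfies
\begin{equation}\label{eq:dense}
\E_{u,v\in U}\,P_v(C(u,v))\ge1/2+\alpha,
\end{equation}
where $u$ and $v$ are independent samples conditioned to lie in $U$. Then, with probability at least $\beta^T$, some $k+1$ of $T$ independent samples $v_1,\dots,v_T$ form a star when suitably ordered.
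\end{lemma}
\begin{proof}
Let $G_v\colon(0,1]\to[2M]$ be the quantile function of $P_v$. For $\ell\in[r]$, let $I_{v,\ell}$ be the smallest interval of bins containing the image of $(\frac{\ell-1}r,\frac\ell r]$ under $G_v$. Then $\max I_{v,\ell}\le\min I_{v,\ell+1}$, and any set $C$ of bins meets $I_{v,\ell}$ for at least $rP_v(C)$ values of $\ell$. Define
\[
F(u,v)=\{\ell:\ C(u,v)\cap I_{v,\ell}\ne\emptyset\ \text{ and }\ C(v,u)\cap I_{u,\ell}\ne\emptyset\},
\]
so that $|F(u,v)|/r\ge P_v(C(u,v))+P_u(C(v,u))-1$. For $\ell\in F(u,v)$, exactly one of four relations holds: $I_{u,\ell}$ lies strictly \emph{below} $I_{v,\ell}$; it lies strictly \emph{above}; the two are the \emph{same singleton}; or they \emph{overlap} in some other way. The \emph{type} of $(u,v)$ records $F(u,v)$ and these relations. There are at most $5^r$ types.

We first make types depend only on the earlier sample. Let $U_1=\Omega$, and suppose $U_i$ has probability at least $\rho^{i-1}$. By \eqref{eq:dense}, the mean of $|F(u,v)|$ over $U_i$ is at least $2\alpha r$. So $|F(u,v)|\ge\alpha r$ for at least an $\alpha$ fraction of pairs. Call $u\in U_i$ \emph{rich} if this holds for at least an $\alpha/2$ fraction of $v\in U_i$. At least an $\alpha/2$ fraction of $U_i$ is rich. If $v_i$ is a rich element of $U_i$, let $U_{i+1}\subseteq U_i$ consist of those $v$ for which $(v_i,v)$ has the most likely type with $|F|\ge\alpha r$. This set has probability at least $\rho^i$. Call that type the type of $i$, and call its set $F_i$.

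Each step succeeds with probability at least $\rho^{i-1}\alpha/2\ge\beta$. It remains to find a star when all $T$ steps succeed. Note that $v_j\in U_{i+1}$ whenever $j>i$.

\emph{Case 1: for some $\ell$, there are $k+1$ indices whose types have the same relation at $\ell$, and this relation is not overlap.} For any two of these indices, $C(v_i,v_j)$ meets $I_{v_j,\ell}$. Choose $b_{ij}$ in the intersection. If the relation is below or above, the $k+1$ intervals are disjoint, and listing them in increasing order gives a star. Otherwise they all equal some $\{b\}$. Then $P_v(b)\ge1/r$ on a set $U_{i+1}$, so $\E_vP_v(b)\ge\beta/r>1/M$. Hence $b$ is even, and again we have a star.

\emph{Case 2: otherwise.} At most $3kr$ indices have a relation other than overlap, so there are $w$ indices that have only overlaps. Fix such an index $i$, write $F_i=\{\ell_1<\ell_2<\cdots\}$, and for $1<p<|F_i|$ define the \emph{slot}
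\[
K_p=[\,\min I_{v_i,\ell_{p-1}},\ \max I_{v_i,\ell_{p+1}}\,].
\]
It contains $I_{v_i,\ell_p}$. By the overlaps at $\ell_{p-1}$ and $\ell_{p+1}$, it also contains $I_{v,\ell_p}$ for every $v\in U_{i+1}$. Therefore
\begin{equation}\label{eq:slot}
\text{every slot of $i$ meets both $C(v_i,v_j)$ and $C(v_j,v_i)$, for every $j>i$.}
\end{equation}
No slot is a singleton, since the relation at $\ell_p$ is overlap. It follows that
\[
\max K_p\le\min K_{p+3}<\max K_{p+3}\le\min K_{p+6}.
\]
As $|F_i|\ge6wk$, the list $K_2,K_8,K_{14},\dots$ contains $wk$ disjoint slots. Group them into $w$ disjoint intervals, the \emph{windows} of $i$, each containing $k$ of these slots.

We can select one window for each of the $w$ indices so that the selected windows are disjoint. To do so, repeatedly select the available window with the leftmost right endpoint, retire its owner, and discard the first remaining window of every other index. Since $w=k^2+1$, the Erd\H{o}s--Szekeres theorem gives $k+1$ indices whose selected windows are monotone in the index. List these indices in increasing order of their windows.

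Consider the row of a listed index $i$. For each listed $j<i$, use \eqref{eq:slot} to choose $b_{ij}$ in the window of $j$. The listed indices $j>i$ number at most $k$, and in the list they all lie on the opposite side of $i$ from those with $j<i$. Use \eqref{eq:slot} to choose their bins $b_{ij}$ in distinct slots of the window of $i$, in the order of the list. The row is then strictly increasing.
\end{proof}

The second lemma makes the objections nearly independent across points, while leaving the distribution of the table nearly unchanged.

\begin{lemma}[Pinning]\label{pin}
Let $a$ be a random table, and let $x,y_1,\dots,y_n$ be independent samples from $\mu$, independent of $a$. Let $b_j\in[2M]$ be a fixed function of $(a,y_j)$, and let $g_j\in\{0,1\}$ be random. Put $Y_j=(y_j,b_j)$ and $Z_j=(y_j,b_j,g_j)$, and suppose that $Z_1,\dots,Z_n$ are exchangeable given $x$. Then there are disjoint sets $J_1,J_2\subseteq[n/2]$, with $|J_1|\le t$, such that $\omega=Y_{J_1}$ and $u=(x,Z_{J_2})$ have the following property. Each of these total variation distances has expectation at most $\sigma$:
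\begin{enumerate}
\item $\Delta_1(u,\omega)$, between the law of $Y_n$ given $(u,\omega)$ and its law given $\omega$;
\item $\Delta_2(u,\omega)$, between the law of $(Z_{n-k+1},\dots,Z_n)$ given $(u,\omega)$ and the product of its marginals.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $\MI$ for mutual information and $H$ for entropy. Take disjoint $J,J'\subseteq[n/2]$ of sizes $t$ and $s$. The pair $(x,y_{J'})$ is independent of $Y_J$, and the rest of $Z_{J'}$ takes at most $(4M)^s$ values. So $\MI(Y_J;x,Z_{J'})\le s\Lambda$. By the chain rule and exchangeability, some $J_1\subseteq J$ has
\[
\MI(Y_n;x,Z_{J'}\mid Y_{J_1})\le s\Lambda/t\le\sigma^2 .
\]
The inequalities of Pinsker and Jensen now give the first claim for every $J_2\subseteq J'$.

By exchangeability, the quantities $\MI(Z_i;x,Z_1,\dots,Z_{i-1})$ are nondecreasing in $i$. Their sum is
\[
\sum_iH(Z_i)-H(Z_1,\dots,Z_n\mid x)\le n(\ln|W|+\Lambda)-n\ln|W|=n\Lambda ,
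\]
so the term with $i=n/2+1$ is at most $2\Lambda$. For $0\le j\le s$, let $\phi(j)=\MI(Z_n;x,Y_{J_1},Z_{J_2})$, where $J_2\subseteq J'$ has size $j$. Then $\phi$ is nondecreasing and lies in $[0,2\Lambda]$. Hence some $j\le s-k$ has $\phi(j+k)-\phi(j)\le2\Lambda k/s\le\sigma^2/k$. For this size of $J_2$, the expected relative entropy between the joint law in the second claim and the product of its marginals is $\sum_{i=0}^{k-1}(\phi(j+i)-\phi(j))\le\sigma^2$. Apply the inequalities of Pinsker and Jensen again.
\end{proof}

\begin{proof}[Proof of Lemma \ref{test}]
Consider the following zero-sum game. The tester chooses a safe test $R$. The adversary chooses a table $a$ and, for each $(x,V)\in W\times W^n$, a vector $g$ that is either zero or an objection to $x$. The tester's payoff is $\Pr[(V,g)\in R]$, where $x\sim\mu$ and $V\sim\mu^n$. Only the ordering of the table matters, so the game is finite.

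Suppose its value is at least $c$, and let $\nu$ be an optimal mixed strategy for the tester. Given a table, let the adversary play a credible objection whenever there is one, and zero otherwise. The payoff is at most $c/2+\Pr[x\text{ has no credible objection}]$, which proves the lemma. By the minimax theorem, it remains to find a safe test with payoff at least $c$ against each mixed strategy of the adversary.

Fix such a strategy. We may assume that the pairs $(y_j,g_j)$ are exchangeable given $(a,x)$. Indeed, we can permute them at random, and a safe test composed with a fixed permutation is still safe.

\paragraph{Bins.} For $i\in[M]$, let $a_i$ be the least number with $\mu\{y:a(y)\le a_i\}\ge i/M$. Given $y$, take the least $i$ with $a(y)\le a_i$. Put $y$ in bin $2i$ if $a(y)=a_i$, and in bin $2i-1$ otherwise. Bins respect the order of $a$, the table is constant on each even bin, and each odd bin has measure at most $1/M$. Let $b_j$ be the bin of $y_j$, and apply Lemma \ref{pin}.

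Call $\omega$ \emph{good} if $\Delta_1$ and $\Delta_2$ both have conditional expectation at most $4\sigma$ given $\omega$. This has probability at least $1/2$. Condition on a good $\omega$, and let $\Omega$ be the space of values of $u$. The first coordinate $x_u$ of $u$ still has law $\mu$. Let $P$ be the law of $Y_n$, whose first coordinate also has law $\mu$. Let $Q_u$ be the law of $Z_n$ given $u$. Define
\[
P_v=P(\,\cdot\mid y=x_v),\qquad C(u,v)=\{b:\ Q_u(x_v,b,1)\ge\zeta\mu(x_v)\}.
\]
Since $y_n$ is independent of $(a,\omega)$, we have $\E_vP_v(b)\le1/M$ for odd $b$.

\paragraph{Stars are rare.} Call a list of pairs $(z_1,d_1),\dots,(z_k,d_k)\in W\times[2M]$ \emph{feasible for $x$} if some $h'\in\Hcal$ is negative at $x$, is positive at every $z_j$, and satisfies
\[
h'(z_i)<h'(z_j)\ \text{ if }d_i<d_j,\qquad h'(z_i)=h'(z_j)\ \text{ if }d_i=d_j\text{ is even}.
\]
Any $k$ coordinates on which the adversary's vector $g$ equals $1$ give a list that is feasible for $x$. Call $(u,v_1,\dots,v_k)\in\Omega^{k+1}$ \emph{bad} if there are bins $d_j\in C(u,v_j)$ such that $(x_{v_j},d_j)_{j\le k}$ is infeasible for $x_u$. In that case the outcome $(x_{v_j},d_j,1)_{j\le k}$ has probability zero for $(Z_{n-k+1},\dots,Z_n)$ given $u$. Under $Q_u^{\otimes k}$ it has probability at least $\zeta^k\prod_j\mu(x_{v_j})$. Summing over the point tuples $(x_{v_1},\dots,x_{v_k})$ shows that $k+1$ independent samples are bad with probability at most $\zeta^{-k}\E\Delta_2\le4\sigma\zeta^{-k}$.

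Every star $(u_0,\dots,u_k)$ has a row that gives a bad tuple. Otherwise, for each $i$, some $h_i$ witnesses the feasibility of row $i$. It is negative at $x_{u_i}$ and positive at the other $x_{u_j}$, so these points are distinct. Let $S=\{x_{u_1},\dots,x_{u_k}\}$. For each $i\ge1$, the hypotheses $h_0$ and $h_i$ are positive on $S\setminus\{x_{u_i}\}$, and on that set they are both strictly increasing or both constant. Yet they label $x_{u_i}$ differently. So under $h_0$ no point of $S$ is inferred from the rest, contradicting the bound on the inference dimension.

Hence $T$ independent samples contain a star with probability at most $4\sigma T^{k+1}\zeta^{-k}<\beta^T$. By Lemma \ref{star}, inequality \eqref{eq:dense} fails for some $U_\omega\subseteq\Omega$ of probability at least $\beta$.

\paragraph{The test.} Define $f_\omega(y)=\Pr[v\in U_\omega\mid x_v=y]$, and let $\bar f_\omega=\E_\mu f_\omega=\Pr[U_\omega]\ge\beta$. The outcomes $(y,b,1)$ with $Q_u(y,b,1)<\zeta\mu(y)$ have total probability at most $2M\zeta$. Bounding the contribution of the other outcomes by means of $P$ gives
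\[
\E[f_\omega(y_n)g_n\mid u,\omega]\le\bar f_\omega\,\E_{v\in U_\omega}P_v(C(u,v))+\Delta_1(u,\omega)+2M\zeta .
\]
Average over $u\in U_\omega$. Since $4\sigma/\beta+2M\zeta\le\alpha\beta$, we obtain
\begin{equation}\label{eq:low}
\E[f_\omega(y_n)g_n\mid u\in U_\omega,\ \omega]\le(1/2+2\alpha)\bar f_\omega .
\end{equation}
Let $R$ reject $(V,g)$ if there is any good value $\omega$, whose points are $(y_j)_{j\in J_1}$, for which
\begin{equation}\label{eq:test}
\frac2n\sum_{j>n/2}f_\omega(y_j)g_j<(1/2+3\alpha)\bar f_\omega .
\end{equation}

Against the adversary, the actual $\omega$ is good and $u\in U_\omega$ with probability at least $\beta/2$. Given this, exchangeability, \eqref{eq:low}, and Markov's inequality show that \eqref{eq:test} holds with probability at least $\alpha/(1/2+3\alpha)\ge\alpha$. The payoff is therefore at least $\alpha\beta/2=c$.

Finally, let $(V,g)$ be distributed as in the definition of safety, and fix $(y_j)_{j\in J_1}$. At most $(2M)^t$ values of $\omega$ are relevant. For each of them, the summands in \eqref{eq:test} are i.i.d.\ in $[0,1]$, with mean at least $(1/2+5\alpha)(\bar f_\omega-\alpha\beta)\ge(1/2+4\alpha)\bar f_\omega$. By Hoeffding's inequality and \eqref{eq:n}, the rejection probability is at most $(2M)^te^{-n\alpha^2\beta^2}\le c^2/512$. Thus $R$ is safe.
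\end{proof}

We can now assemble Steps 1 and 2. Say that a procedure is a \emph{$\gamma$-weak learner} if, on every instance, it correctly labels a set of expected measure at least $\gamma$, and it mislabels some point of $X$ with probability at most $\gamma/8$.

\begin{lemma}[Weak Learner]\label{weak}
Under $\Con(\eta)$ there is a $(c/8)$-weak learner that makes $2^{O(k^{11}/\alpha^3)}$ queries. Its sample size depends only on $k$ and $\eta$.
\end{lemma}
\begin{proof}
Let $\tau=c/256$, and let $N$ be sufficiently large in terms of $n$ and $\tau$. Labels of fresh points are independent, and each is correct with probability at least $3/4$. The excess risk of a classifier is thus at least half its disagreement with the target $h$. By the VC bound, empirical risk minimization on $\poly(k,1/\tau)$ labels finds, with probability at least $1-\tau$, a classifier $\hat h$ whose disagreement with $h$ is at most $\tau\alpha\beta/2$.

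Draw $2N$ fresh points. Let $X'$ be a label class of $\hat h$ that contains at least $N$ of them, say the positive class, and let $W$ consist of the first $N$ that it contains. Given $\hat h$ and its labels on the $2N$ points, $W$ is an i.i.d.\ sample from $D'=D(\cdot\mid X')$. Almost surely its points are distinct, have not been queried, and avoid the exceptional set of Lemma \ref{clean}.

Take $\nu$ from Lemma \ref{test}, draw $V\sim\mu^n$, and ask all comparisons within $V$. These determine the objections for the table $a(y)=\xi_y$. Label positive the set $\Gamma$ of all $x\in X$ that have no credible objection, and abstain elsewhere.

\paragraph{Reliability:} By Markov's inequality, except with probability $2\tau$, at most an $\alpha\beta$ fraction of $W$ is negative. Fix such a pool. Let $g^*_j=1$ if $y_j$ is clean and positive, and let $g^*_j=0$ otherwise. By Lemma \ref{clean}, the target itself shows that $g^*$ is an objection to every negative $x\in X$. So no point is mislabeled if $g^*$ is credible.

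The sample $V$ has a repeated point with probability at most $n^2/N\le\tau$. Hence $(V,g^*)$ is within total variation distance $\tau$ of a distribution in the definition of safety. Under that distribution, Markov's inequality shows that $g^*$ fails to be credible with probability at most $(c^2/512)/(c/2)=\tau$. In total, the learner errs with probability at most $4\tau=c/64$.

\paragraph{Coverage:} The table is independent of $V$ given $W$, so Lemma \ref{test} gives $\E\mu(\Gamma)\ge c/2$. We pass from $\mu$ to $D'$ by sample compression \cite{LW}. The set $\Gamma$ is determined by the points at $n$ positions of the pool, an ordering of those points (possibly with ties), and the family of credible vectors. There are at most $N^nn^n2^{2^n}$ choices of positions, ordering, and family. For each fixed choice, the remaining pool points are independent of the set it defines. By Hoeffding's inequality and a union bound, for $N$ large we have $D'(\Gamma)\ge\mu(\Gamma)-\tau$ except with probability $\tau$. For $N$ large we also have $D(X')\ge1/3$ except with probability $\tau$. The expected correctly labeled measure is thus at least $\frac13(c/2-7\tau)\ge c/8$.
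\end{proof}

Step 3 is the boosting scheme of \cite{KLMZ,HKLM}, with a vote added to amplify reliability.

\begin{lemma}[Boosting]\label{boost}
For any family of local oracles, a $\gamma$-weak learner that makes $q_0$ queries, all on its own sample of bounded size, yields an ARPU-learner with
\[
q(\varepsilon,\delta,\delta)=O\Big(\frac{q_0}{\gamma^2}\log\frac1\varepsilon\,\log\frac{\log(1/\varepsilon)}{\gamma\delta}\Big).
\]
\end{lemma}
\begin{proof}
In one round, run the weak learner $L$ times on fresh samples. The samples are almost surely disjoint, so the runs are independent. Give $x$ a label if it is the only label that $x$ receives from more than $\gamma L/4$ runs. Except with probability $e^{-\Omega(\gamma L)}$, at most $\gamma L/4$ runs err, and then no wrong label passes this threshold.

The points that a single run labels correctly with probability at least $\gamma/2$ have measure at least $\gamma/2$. Each of them receives at most $\gamma L/4$ correct votes with probability $e^{-\Omega(\gamma L)}$. By Markov's inequality, except with probability $O(e^{-\Omega(\gamma L)})$, the round makes no error and labels a set of measure at least $\gamma/4$.

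Condition $D$ on the unlabeled points by rejection sampling, and repeat for $\lceil\frac4\gamma\ln\frac1\varepsilon\rceil$ rounds. With $L=O(\frac1\gamma\log\frac{\log(1/\varepsilon)}{\gamma\delta})$, all rounds succeed except with probability $\delta/2$. Let $S$ bound the total number of points requested by all runs. Stop early if $\lceil\varepsilon^{-1}\ln(2S/\delta)\rceil$ consecutive draws are already labeled. The probability of stopping while the unlabeled measure is at least $\varepsilon$ is at most $\delta/2$, and the total number of draws is $O(S\varepsilon^{-1}\log(S/\delta))$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Apply Lemma \ref{boost} to the learner of Lemma \ref{weak}.

\paragraph{Query Complexity:} Both $q_0$ and $1/\gamma=8/c$ are $2^{O(k^{11}/\alpha^3)}$, and $\alpha=(1-4\eta)/10$. This gives the stated bound.

\paragraph{Sample Complexity:} For fixed $k$ and $\eta$, each run uses a constant number of points. The learner therefore draws $\varepsilon^{-1}\poly(\log\frac1\varepsilon,\log\frac1\delta)$ unlabeled points in total.
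\end{proof}

\section{Local Noise}\label{sec:loc}
Lemma \ref{clean} relies on the impressions being ordered. A general local oracle can stay undecided between two values for a point, and resolve its doubt differently in each comparison. This lets it conceal the parity in $\Hcal_m$ while rarely giving a wrong answer.

\subsection{Lower Bound}
\begin{proof}[Proof of Theorem \ref{lb:local}]
Let $L=\lceil3/\eta\rceil$ and $m=2^L-1$. We use the class $\Hcal_m$ from the proof of Theorem \ref{lb:quarter}, whose inference dimension is at most $2^{L+1}+2$. The state of a cell is its value $v\in\{0,\dots,m\}$, chosen uniformly among the even values to the left of $\theta$ and among the odd values to the right.

Each positive point draws $i$ uniformly from $\{0,\dots,L-1\}$. Let $e=1$ if $i=0$, and $e=2^i+1$ otherwise, so that $e$ is odd and has leading bit $i$. The impression is the \emph{unordered} pair $\{v,v\oplus e\}$, where $\oplus$ is bitwise exclusive or. On either side of $\theta$, the even member of this pair is uniform and independent of $e$. So we have a hiding scheme of width $0$. The negative point receives a special impression, which is labeled negative and compares below all others. All other impressions are labeled positive.

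To compare two pairs, the oracle picks one member of each so as to minimize their exclusive or, breaking ties by a fixed rule, and compares those members. Let the true values be $v,v'$ and the random indices be $i,i'$. If $v=v'$, the minimum is zero and the answer is correct. Otherwise, let $j$ be the leading bit of $v\oplus v'$. With probability at least $1-3/L$, the numbers $i,i',j$ are distinct. In that case, using an offset with leading bit above $j$ makes the exclusive or larger than $v\oplus v'$. The chosen members therefore agree with $v$ and $v'$ in all bits from $j$ upward, and the answer is correct. The oracle lies in $\Loc(\eta)$, and Lemma \ref{hide} applies.
\end{proof}

\subsection{Comparisons of Finite VC Dimension}
Our impossibility results use targets whose orderings cannot be predicted from any bounded sample. This feature is necessary.

\begin{observation}\label{obs:vc}
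Suppose that $(X,\Hcal)$ has inference dimension at most $k$, and that the sets $\{(x,y):h(x)\ge h(y)\}$, for $h\in\Hcal$, have finite VC dimension. Then $(X,\Hcal)$ is ARPU-learnable under $\Loc(\eta)$ for every $\eta<1/2$.
\end{observation}
\begin{proof}
Queries on fresh points, and on disjoint fresh pairs, are i.i.d.\ examples with Massart noise. Empirical risk minimization therefore gives predictors for labels and for comparisons with arbitrarily small expected error. Make them accurate enough to answer all queries on $2k$ further random points correctly with probability at least $31/32$. Output the labels that these predicted answers imply, abstaining everywhere if no hypothesis fits them.

Among any $2k+1$ points, at most $k-1$ fail to be inferred from the others. By the symmetry argument of \cite{KLMZ}, exact answers would thus label a set of expected measure at least $1/2$. So this is a $(1/4)$-weak learner, and Lemma \ref{boost} applies.
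\end{proof}

\end{document}
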